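# On the Undecidability of Exact Planning in Continuous-Time Decentralized MDPs with Temporal Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized Markov Decision Processes (DEC-MDPs) with temporal constraints describe agents that execute precedence-constrained methods of uncertain duration without communicating. The horizon is finite, and an agent decides only when to start its next method. We show that exact planning in this model is undecidable in continuous time. No algorithm decides whether the optimal expected reward reaches a given rational number, when the distribution functions of the durations are piecewise exponential polynomials, with jumps allowed. This holds on one fixed precedence graph, with a large constant number of agents, at most two methods per agent and one time window per method. It holds both for history-dependent policies and for the wait/execute policies used by Value Function Propagation. For each of these classes, some mission has optimal policies but no computable one. For history-dependent policies we also show that discretizing time approximates the optimal value to any precision, and that the discrete problem is NEXP-complete when the number of agents is part of the input.

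**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Decentralized Markov Decision Process, Temporal Constraints, Continuous Time, Undecidability

## 1. INTRODUCTION

Teams working against a deadline often have to coordinate without messages. General DEC-MDPs capture such problems, but are NEXP-complete over a finite horizon [4]. Research has therefore turned to structured subclasses. One of the most restricted is the DEC-MDP with temporal constraints [5, 12]. Tasks are assigned and ordered in advance, and all that remains is to decide how long to wait before each one.

Marecki and Tambe [12] introduced Value Function Propagation (VFP) for this model. They formulate it with functions of continuous time, describe a policy by its waiting intervals, and run it on a discretized clock. VFP is a local search method. This leaves a basic question: could a better algorithm, given enough time, find the globally optimal waiting intervals?

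We show that none can, if durations may have piecewise exponential-polynomial distribution functions. Comparing the optimal value with a rational threshold is undecidable even on a fixed precedence graph (Theorem 3). Moreover, there are missions in which every optimal policy is uncomputable and, in the representation of VFP, has infinitely many waiting intervals (Theorem 4).

Familiar undecidability proofs in planning spend one action on each step of a computation, and so need executions of unbounded length [7, 10]. Here every agent acts at most twice. The computation is encoded in the set of times at which an agent is willing to start.

These results concern exact optimization. For history-dependent policies, Section 7 shows that the value can be approximated by discretization, and determines the complexity of the discrete problem.

## 2. MOTIVATING EXAMPLE

After an earthquake, an engineering crew clears two passages, one after the other. Each passage is needed by a different rescue team, and the radios are down. A team fails if it sets out before its passage is clear or finishes after its deadline.

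Let the teams set out $u$ and $v$ hours after their earliest starting times, and let them meet their deadlines with probabilities $e^{-u}$ and $e^{-v}$. Suppose that both passages are clear in time with probability proportional to $e^{u+v}h(v-u)$. The probability of success is then proportional to $h(v-u)$. Each team's own reasons to hurry or to wait cancel, and only a preference about their relative timing remains.

We will see that the engineers' duration distributions can make $h$ any smooth piecewise polynomial close enough to 1. A network of such preferences can force one team to use exactly the starting times $1,\frac14,\frac1{16},\dots$, and other teams to record a computation in their own starting times.

## 3. MODEL DESCRIPTION

We use the model of [12] with one window per method. A *mission* has finitely many methods, divided into chains, one for each agent. An acyclic precedence relation contains the chains. Method $j$ has a window $[EST_j,LET_j]\subseteq[0,\Delta]$ with rational endpoints, a rational reward $r_j\ge0$ and a random duration $D_j$. Durations are independent.

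A method started at $S_j$ completes at $C_j=S_j+D_j$. It succeeds if $EST_j\le S_j$, $C_j\le LET_j$, and all its predecessors have succeeded and completed by time $S_j$. An agent whose method fails stops.

Distributions are *elementary*: on $[0,\Delta]$, the distribution function has finitely many pieces with rational breakpoints, and each piece is a finite sum of terms $qt^ne^{at+b}$ with $q,a,b$ rational and $n\in\mathbb N$. Jumps are allowed. Any remaining probability is an *overrun* past $\Delta$. This class includes finite rational tables and uniform, exponential and Erlang distributions with rational parameters.

An agent that is still running has observed only its own durations. We consider two classes of policies.

**General policy.** Each starting time is a Borel function of the agent's earlier durations, and is no earlier than its previous completion. Randomized policies are mixtures of these and cannot do better.

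**Clock policy.** Each method has a closed set of execution times. The agent starts at the first such time at which it is ready. These are the policies of [12], which map a method and a time to Wait or Execute. Closedness ensures that a first time exists unless the agent waits forever.

We write $\mathrm{val}$ and $\mathrm{val}_{\rm clock}$ for the suprema of the expected total reward over the two classes, and $s_+=\max(s,0)$.

## 4. SOLUTION TECHNIQUES

### 4.1 Exact Techniques

With discrete time there are finitely many policies, so an optimum can be found by search. Structure can reduce the effort, as it does for transition independent agents [3]. With continuous time and a single agent, value functions can sometimes be propagated in closed form. Piecewise linear functions suffice for discrete durations [6], and exponential polynomials arise for phase-type durations [11].

### 4.2 Locally Optimal Techniques

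OC-DEC-MDP [5], VFP [12] and the continuous-time algorithm of Yin and Tambe [18] improve a joint policy locally. Known lower bounds do not rule out exact counterparts. The NEXP-hardness results [1, 4] concern finite, hence decidable, models with richer local states and actions.

A lower bound for our model faces two obstacles. A bounded number of decisions must represent an unbounded computation. In addition, its logic must be expressed by precedence constraints, which only ask one agent to be later than another. Sections 5 and 6 deal with these in turn.

## 5. ENCODING A COMPUTATION IN ONE DECISION

### 5.1 An Auxiliary Team Problem

There are $K$ players. Player $k$ privately observes $x_k\in[0,1]$ and gives an answer $a_k\in[x_k,1]$. The observations are independent with law
$$\nu=\tfrac23\big(\delta_0+(1-x)\,dx\big).$$
This is the law that the missions of Section 6 will produce.

A *strategy* is a probability measure on $\{(x,a):0\le x\le a\le1\}$ with first marginal $\nu$. Its support is compact and projects onto all of $[0,1]$. A *clock strategy* is given by a closed set $Z\subseteq[0,1]$ containing 1, and answers $a(x)=\min(Z\cap[x,1])$. A *profile* assigns a strategy to each player.

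A *cost* $Q(x,a)$ is a rational polynomial in the $2K$ coordinates and in terms $(s-s')_+^7$, where $s,s'$ are coordinates or rational constants.

**Lemma 1.** *The expectation $\mathbb EQ$ attains its minimum over all profiles, and also over clock profiles.*

**Proof.** The strategies form a weakly compact set and $Q$ is continuous, which gives the first claim. For the second, the sets $Z$ form a compact space in the Hausdorff metric. If $Z_n\to Z$, the answers converge at $x=0$ and at every $x$ that is not the left endpoint of a gap of $Z$. They thus converge $\nu$-almost everywhere, and dominated convergence applies. ∎

A *rule* has the form $I\Rightarrow g=0$, where $g$ is a rational polynomial and $I$ is a finite conjunction of inequalities $s>s'$. Its *penalty* is the nonnegative cost $g^2\prod_I(s-s')_+^7$. By continuity, a penalty with expectation zero forces its rule to hold for every choice of one support point per player.

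### 5.2 Machines and Their Runs

Consider a nondeterministic two-counter machine. An instruction changes the state and increments a counter, decrements a positive counter, or checks that a counter is zero. Runs begin in a fixed state with both counters zero. Whether an infinite run exists is undecidable, and is co-r.e.-complete for deterministic machines [13].

Name the states by rationals in $(0,1]$. Encode state $q$ with counters $n,n'$ as $c=(q,2^{-n},2^{-n'})$, and let $c^1$ be the initial configuration. Each instruction becomes a system of linear equations in $(c,c')$. For instance, decrementing the first counter reads
$$c_1=q,\quad c_1'=q',\quad c_2'=2c_2,\quad c_3'=c_3.$$
Let $P(c,c')$ be the product, over the instructions, of the sums of squared residuals. If $c$ is a configuration and all coordinates of $c'$ are at most 1, then $P(c,c')=0$ exactly when $c'$ is a successor of $c$.

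Put $t_m=2^{-m}$ and $J_m=(t_{m+1},t_m)$. We use *grid players* $G_i$ and *register players* $B_{i,j}$, where $i$ is read modulo 2 and $j\in\{1,2,3\}$. Given an infinite run $c^1,c^2,\dots$, their *intended* strategies are the clock strategies with sets
$$Z(G_i)=\{0,1\}\cup\{t_m: m\ge1,\ m\equiv i\},$$
$$Z(B_{i,j})=\{0,1\}\cup\{t_m(1+c^m_j): m\ge1,\ m\equiv i\}.$$
Thus $G_m$ answers $t_m$ on $(t_{m+2},t_m)$, and $B_{m,j}$ answers $t_m(1+c_j^m)$ on $J_m$.

Write $x(\cdot)$ and $a(\cdot)$ for a player's coordinates. Let $I_i$ be the condition that, for all $j$,
$$x(G_i)<x(B_{i+1,j})<a(G_{i+1})<x(B_{i,j})<a(G_i)<1.$$
We impose the following rules for all $i$ and $j$.

- **R1.** $\frac18<x(G_1)<\frac12\Rightarrow a(G_1)=\frac12$, and $\frac1{16}<x(G_0)<\frac14\Rightarrow a(G_0)=\frac14$.
- **R2.** $\frac14<x(B_{1,j})<\frac12\Rightarrow a(B_{1,j})=\frac12(1+c^1_j)$.
- **R3.** $I_i\Rightarrow P(c,c')=0$, where $c_j=a(B_{i,j})/a(G_i)-1$ and $c'_j=a(B_{i+1,j})/a(G_{i+1})-1$. Denominators are cleared; they are positive under $I_i$.
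- **R4.** $I_i$ and $a(B_{i+1,j})>a(G_i)\Rightarrow 1=0$.

The intended strategies obey these rules. This is immediate for R1 and R2. If $I_i$ holds, then $a(G_i)=t_m$ for some $m\equiv i$, and $x(G_i)>t_{m+2}$. Hence $a(G_{i+1})=t_{m+1}$, and the two groups of registers have observations in $J_m$ and $J_{m+1}$. So $c=c^m$ and $c'=c^{m+1}$, which gives R3 and R4.

For the converse we need the *grid property*:

$(\Gamma_m)$ Every support point of $G_m$ with $x\in(t_{m+2},t_m)$ has $a=t_m$.

**Lemma 2.** *Suppose that R2–R4 hold on the supports and that $\Gamma_m$ holds for all $m\ge1$. For each $m$ and $j$, choose any support point $(x,a)$ of $B_{m,j}$ with $x\in J_m$, and put $c^m_j=a/t_m-1$. Then $c^1,c^2,\dots$ is an infinite run.*

**Proof.** By R2, the sequence begins with the initial configuration. Consider the points chosen for $m$ and $m+1$. Take a support point of $G_{m+1}$ with answer $t_{m+1}$. Take one of $G_m$ whose observation exceeds $t_{m+2}$ but lies below the three chosen observations in $J_{m+1}$. Its answer is $t_m$, so $I_m$ holds. By R4 the coordinates of $c^{m+1}$ are at most 1. By R3 and induction, $c^{m+1}$ is a successor of $c^m$. ∎

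### 5.3 Forcing the Grid

**Theorem 1.** *From a machine one can compute a cost $Q$ for ten players such that:*

1. *Every profile has $\mathbb EQ\ge0$.*
2. *If the machine has an infinite run, some deterministic profile has $\mathbb EQ=0$.*
3. *Every profile with $\mathbb EQ=0$ satisfies the hypotheses of Lemma 2.*

*One can also compute a cost for which the same statements hold with clock profiles in place of profiles.*

**Proof.** In both cases $Q$ includes the penalties of R1–R4. We add terms that force the grid property.

*All profiles.* Introduce players $H,H'$, who are intended to answer $\min(2x,1)$, and add the penalties of two more rules.

- **R5.** $x<\frac12\Rightarrow a=2x$, for each of $H$ and $H'$.
- **R6.** If $x(H)<x(G_{i+1})<x(H')$, $x(G_i)<a(H)$ and $a(H')<a(G_i)<1$, then $2a(G_{i+1})=a(G_i)$.

For the intended strategies, the premise of R6 gives $x(G_i)<2x(G_{i+1})<a(G_i)=t_m$ for some $m\equiv i$. Hence $x(G_{i+1})\in(t_{m+3},t_{m+1})$ and the conclusion holds. This proves 2, and 1 is clear.

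For 3, R1 gives $\Gamma_1$. Assume $\Gamma_m$ and take a support point of $G_{m+1}$ with $x\in(t_{m+3},t_{m+1})$. Choose support points with $x(H)<x<x(H')$ in the same interval, and one with $x(G_m)\in(t_{m+2},2x(H))$. By R5 and $\Gamma_m$, the premise of R6 holds. This gives $\Gamma_{m+1}$.

*Clock profiles.* Players $H,H'$ are now idle. Define polynomials $f$ and $F$ by
$$f(x,a)=(a-x)(1-x)^2(1-a)^2(4x-a)^2,\qquad (1-x)F(x,a)=-\partial_xf(x,a).$$
Add $F(x(G_i),a(G_i))$ to the cost for $i=0,1$. For a clock strategy $Z$, call the components $(z',z)$ of $(0,1)\setminus Z$ its gaps. Integrating over each gap gives
$$\tfrac32\,\mathbb EF=F(0,\min Z)+\sum_{\text{gaps}}f(z',z)+\int_Z9x^2(1-x)^4\,dx. \tag{1}$$
Here $F(0,a)=(1-a)^2(9a^2+2a^3)$. All terms of (1) are nonnegative, and they vanish for the intended sets. This proves 1 and 2.

If $\mathbb EQ=0$, then each grid set $Z$ has Lebesgue measure zero, and every gap $(z',z)$ with $z<1$ has $z'=z/4$. We claim that $(t/4,t)$ is a gap whenever $t\in Z\cap(0,1)$.

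Some point of $(t/2,t)$ lies in a gap $(z/4,z)$, with $t/2<z\le t$. If $z<t$, some point of $(z,t)$ lies in a gap $(w/4,w)$, with $z<w\le t$. That gap contains $z\in Z$, a contradiction. So $z=t$, as claimed.

By R1, $t_1\in Z(G_1)$ and $t_2\in Z(G_0)$. The claim now gives every $\Gamma_m$ by induction. ∎

## 6. REALIZING THE COST BY TEMPORAL CONSTRAINTS

### 6.1 Linking Two Starting Times

We first construct the engineering crew of Section 2. Piecewise polynomials below have rational coefficients and breakpoints, and the value $\infty$ denotes an overrun.

**Lemma 3.** *Let $L$ be a positive integer. Let $h$ be a continuously differentiable piecewise polynomial on $[-L,L]$ with $|h-1|,|h'|,|h''|\le\frac14$. Put $\gamma=3^{-L}/2$. There are independent elementary random variables $X,Y$, with values in $[-L-1,2L+1]\cup\{\infty\}$, such that*
$$\Pr(X\le u,\ X+Y\le v)=\gamma^4e^{u+v}h(v-u)\qquad\text{for }u,v\in[0,L].$$

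**Proof.** Give $X$ the density $\gamma^2e^{2s}$ on $[0,L]$ and an atom of mass $\gamma^3$ at $-L-1$. Let $Y$ have the distribution function
$$\Phi(t)=\begin{cases}\gamma^2e^t\big(h(t)-h'(t)\big),&-L\le t\le L,\\ \gamma e^{t-L-1}h(t-L-1),&L+1\le t\le 2L+1.\end{cases}$$
It is zero below $-L$ and stays constant after each of the two pieces. The remaining mass of both variables is at $\infty$.

Both pieces of $\Phi$ are positive and increasing, because $h-h'$, $h-h''$ and $h+h'$ are positive. Since $\gamma e^L\le\frac12$, we have $\Phi(L)\le\frac34\gamma\le\Phi(L+1)$, and both finite masses are at most 1. The required probability is
$$\gamma^4e^vh(v)+\gamma^4e^v\int_0^ue^s\,(h-h')(v-s)\,ds.$$
The integrand is the derivative of $e^sh(v-s)$, which gives the formula. ∎

### 6.2 Expressing the Cost by Links

Let $Q$ be any cost for $K$ players. Define
$$\tilde Q(y,a)=(-1)^K\,\partial_{y_1}\cdots\partial_{y_K}\Big[Q(y,a)\prod_k(1-y_k)\Big].$$
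Integrating one coordinate at a time gives
$$\int_{\prod_k[x_k,1]}\tilde Q(y,a)\,dy=Q(x,a)\prod_k(1-x_k). \tag{2}$$

Call the $2K$ variables $y_k,a_k\in[0,1]$ *visible*. Each factor $(s-s')_+^7$ is differentiated at most twice. Any power of $(v-w)_+$ above the fifth is a polynomial times $(v-w)_+^5$. We can therefore write $\tilde Q$ as a nonempty finite sum
$$\tilde Q=\sum_\tau\ \prod_v\varphi_{\tau,v}(v)\prod_{(v,w)\in S_\tau}(v-w)_+^5.$$
Here $v$ runs over the visible variables, each $\varphi_{\tau,v}$ is a continuously differentiable piecewise polynomial, and $S_\tau$ is a set of ordered pairs of distinct visible variables.

We introduce independent *hidden* variables.

- The *selector* $z$ encodes a term $\tau$ together with signs $\eta_v$ and $\eta_p$, for visible $v$ and $p\in S_\tau$, whose product is $-1$. Put $\eta_p=0$ for $p\notin S_\tau$. The values of $z$ are distinct nonnegative multiples of 20. Its law is specified below.
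- Every ordered pair $p=(v,w)$ of distinct visible variables has a *locator* $\ell_p=3i+o$. Here $o$ is uniform on $[0,1]$, and the independent uniform index $i\in\{0,1,2,3\}$ encodes two signs $\sigma,\sigma'$.

We join the variables by *links* with the following weights, for all visible $v$ and all $p=(v,w)$.

| Link | Weight |
|---|---|
| $(z,v)$ | $1+\epsilon\,\eta_v\varphi_{\tau,v}(v)$ |
| $(z,\ell_p)$ | $1+\epsilon\,\eta_p\sigma\sigma'$ |
| $(\ell_p,v)$ | $1+\epsilon\,\sigma(v-o)_+^2$ |
| $(\ell_p,w)$ | $1+\epsilon\,\sigma'(o-w)_+^2$ |

Because of the spacing, each weight has the form $1+\epsilon\psi(\text{second variable}-\text{first variable})$, with $\psi$ prescribed on disjoint closed intervals. Take an integer $L\ge10$ that bounds all variables. Extend each $\psi$ to a continuously differentiable piecewise polynomial on $[-L,L]$. Then choose a rational $\epsilon>0$ so small that Lemma 3 applies to every weight.

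Let the selector choose $\tau$ with probability proportional to $(30/\epsilon^3)^{|S_\tau|}$, and then choose its signs uniformly. Write $\Pi$ for the product of all link weights.

**Lemma 4.** *There is a computable rational $\theta>0$ such that the mean of $\Pi$ over the hidden variables is $1-\theta\tilde Q(y,a)$.*

**Proof.** Fix $z$. Averaging the three weights at $\ell_p$ gives
$$1+\epsilon^3\eta_p\int_0^1(v-o)_+^2(o-w)_+^2\,do=1+\eta_p\frac{\epsilon^3}{30}(v-w)_+^5.$$
Next, the mean of $\prod_n(1+\eta_nb_n)$ over signs with product $-1$ is $1-\prod_nb_n$, since every proper nonempty subproduct of the signs has mean zero. Given $\tau$, the mean of $\Pi$ is therefore 1 minus $\epsilon^{2K}(\epsilon^3/30)^{|S_\tau|}$ times term $\tau$ of $\tilde Q$. The law of $\tau$ makes these coefficients equal. ∎

### 6.3 The Mission

Let $N$ be the number of links, $d(v)$ the number of links at variable $v$, and $\lambda=N+2^N+1$. Call $z$, the $\ell_p$ and the $y_k$ *drawn* variables, and give each $y_k$ the uniform law on $[0,1]$.

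Put $L_v=1$ for visible variables and $L_v=L$ for hidden ones. Put $T_v=10L$ for the selector, $20L$ for locators and $30L$ for visible variables. The horizon is $\Delta=40L$. Windows not specified below are $[0,\Delta]$.

**Variable agents.** Each variable $v$ has an agent with two methods. The second has window $[T_v,T_v+L_v+1]$. Its duration has distribution function zero below 1 and $e^{-\rho_v(L_v+1-t)}$ on $[1,L_v+1]$. Here $\rho_v=d(v)+\lambda$ if $v$ is drawn, and $\rho_v=d(v)$ otherwise.

We say that the agent *shows* $s$ if it starts this method at $T_v+s$. It then meets the window with probability $e^{-\rho_vs}$ if $s\in[0,L_v]$, and never otherwise. Its first method is as follows.

- If $v$ is drawn, the duration is $T_v+\xi$. The law of $\xi$ is the law of $v$ multiplied by $3^{-\lambda L}e^{\lambda\xi}$, and the remaining mass overruns.
- If $v=a_k$, the window is $[30L-1,30L+1]$ and the duration is uniform on $[0,2]$. This method precedes the second method of $y_k$. Denote its completion time by $30L+\hat x_k$, and put $x_k=(\hat x_k)_+$.

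**Link agents.** Each link $(u,v)$ has an agent with two methods, of durations $T_u+X$ and $T_v-T_u+Y$, taken from Lemma 3 for the link's weight. They precede the second methods of $u$ and of $v$, respectively.

**Final agent.** One last method has duration 1 and window $[\Delta-1,\Delta]$, and follows all other methods. It has reward 1. All other rewards are zero.

The precedence graph is acyclic and depends only on $K$.

Call a joint policy *normal* if:

- each agent $a_k$ starts its first method at $30L-1$ and then shows a value in $[x_k,1]$;
- every other agent starts each method as early as its window and its own chain permit.

A normal policy induces a profile. The strategy of player $k$ is the law of $(x_k,a_k)$ when $\hat x_k$ is given the density $\frac23(1-x_k)$ on $[-1,1]$. Every deterministic profile arises in this way. Normal clock policies induce exactly the clock profiles.

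**Theorem 2.** *One can compute a rational $\omega>0$ such that every normal policy has expected reward $\omega(1-\theta\,\mathbb EQ)$. Every policy can be replaced by a normal one of the same class with at least the same reward. If the original policy is optimal in its class, the replacement changes the behavior of the agents $a_k$ only on null sets.*

**Proof.** We make the agents normal in three steps, each of which preserves the class of the policy.

*Step 1: link agents and the final agent.* Link methods have no predecessors in other agents, so starting them earlier never hurts. The final method has only one feasible starting time. We may thus make these agents normal.

Now condition on the $\hat x_k$ and the shown values. Suppose the variable agents' first methods meet their windows and all shown values are in range; otherwise the reward is zero. By Lemma 3, each link $(u,v)$ contributes $\gamma^4e^{u+v}$ times its weight. The factors $e^{d(v)v}$ cancel against the windows, so the success probability is
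$$\gamma^{4N}\ \Pi\prod_{v\text{ drawn}}e^{-\lambda v}\ \prod_k\mathbf 1[\hat x_k\le y_k], \tag{3}$$
evaluated at the shown values.

*Step 2: the agents $a_k$.* Starting before $30L-1$ always fails. If the agent starts $t\ge0$ later, then $\hat x_k$ has density $\frac12$ on $[-1+t,1]$, and larger values fail. Its answer is a function of $\hat x_k$.

Let it start at $30L-1$ instead. It keeps its old answer wherever that answer was defined and lay in $[x_k,1]$, and elsewhere uses some answer in $[x_k,1]$. For a clock policy, restrict the execution set to $[30L,30L+1]$ and add the point $30L+1$. This only adds mass to the integral of the nonnegative function (3).

*Step 3: drawn variables, one at a time.* An agent that draws $\xi$ can only show some $s\ge\xi$. Fix the other policies and let $W(s)$ be the success probability when it shows $s$. We claim that
$$W(s)\le e^{-(s-\xi)}\,W(\xi)\qquad\text{for }0\le\xi\le s\le L_v. \tag{4}$$
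Each link weight has logarithmic derivative at most 1 in absolute value. Moving from $\xi$ to $s$ therefore multiplies $\Pi$ by at most $e^{N(s-\xi)}$. This proves (4) for hidden variables.

For $y_k$, fix everything except $y_k$, $\hat x_k$ and $a_k$. The relevant part of (3) is
$$e^{-\lambda s}\int_{-1}^s\Pi\big(s,a_k(\hat x_k)\big)\,d\hat x_k.$$
Always $(3/4)^N\le\Pi\le(5/4)^N$, and $[-1,\xi]$ has length at least 1. Raising the upper limit from $\xi$ to $s$ thus multiplies the integral by at most $1+2^N(s-\xi)$. Since $\lambda=N+2^N+1$, (4) follows. The agent may therefore be made to show $\xi$.

*The reward.* Under a normal policy, each factor $e^{-\lambda v}$ in (3) cancels the factor $e^{\lambda\xi}$ in the law of the draw. Let $n$ be the number of drawn variables. By Lemma 4 and (2), the reward is
$$\gamma^{4N}3^{-\lambda Ln}\,2^{-K}\int_{[-1,1]^K}\big(1-\theta Q(x,a)\big)\prod_k(1-x_k)\,d\hat x.$$
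This equals $\omega(1-\theta\,\mathbb EQ)$ with $\omega=\gamma^{4N}3^{-\lambda Ln}(3/4)^K$. It is positive by (3).

*Optimal policies.* If the original policy is optimal, its reward is positive and no step increases it. In Step 3, $W$ is then positive throughout $[0,L_v]$. By (4), the agents of drawn variables already showed $\xi$ almost surely. Against such agents, every $\hat x_k<1$ with a valid answer contributes positively. Hence Step 2 added no mass. ∎

### 6.4 Undecidability

**Theorem 3.** *There is a fixed precedence graph, with at most two methods per agent, for which the following problem is undecidable. Given elementary duration distributions, one window per method, a single unit reward and a rational $\omega$, decide whether $\mathrm{val}\ge\omega$. The same holds for $\mathrm{val}_{\rm clock}$.*

**Proof.** Given a machine, apply Theorem 2 to the cost that Theorem 1 provides for the chosen class. Since $K=10$, the graph is fixed. If the machine has an infinite run, a normal policy earns $\omega$, and no policy of the class earns more.

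If it has none, then by Lemma 2 no profile of the class has $\mathbb EQ=0$. By Lemma 1 the minimum of $\mathbb EQ$ is positive, so the value is strictly below $\omega$. ∎

Call a real function *computable almost everywhere* if some program, for almost every $x$, outputs its value to any requested precision when given access to arbitrarily accurate rational approximations of $x$.

**Theorem 4.** *For each of the two policy classes, there is a mission with elementary distributions on the same graph such that:*

1. *An optimal policy exists.*
2. *In every optimal policy, some agent's second starting time, as a function of its first completion time, is not computable almost everywhere.*

*In the clock case, every optimal policy also has a method with infinitely many waiting intervals.*

**Proof.** There is a decidable infinite binary tree with no computable infinite path [9]. Take a two-counter machine that guesses a path bit by bit, and stops when the guessed prefix leaves the tree. It has infinite runs, but no computable one. As in Theorem 3, its mission has an optimal policy, of reward $\omega$. By Theorem 2, every optimal policy induces a profile with $\mathbb EQ=0$.

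Suppose the six register answers were computable almost everywhere. By Lemma 2, the answers at support points of $B_{m,j}$ over $J_m$ lie in a known finite set, because they encode a state or a counter below $m$. Request a precision that separates this set.

Search for a finite sequence of approximations that confines $x$ to a nonempty open subinterval of $J_m$ and makes the program halt. One exists, since the program halts for almost every $x$. For almost every $x$ in that subinterval, the output is accurate and $(x,a(x))$ is a support point. The output therefore identifies the answer at some support point over $J_m$. Doing this for all $m$ and $j$ computes an infinite run by Lemma 2, a contradiction.

The last assertion follows from the grid property: $G_0$ waits on $(t_{m+2},t_m)$ and executes at $t_m$, for every even $m\ge2$. ∎

## 7. DISCRETIZING TIME

This section concerns general policies. Let all window endpoints and breakpoints be multiples of $\delta$. Let $V_j$ be the total variation of the density of the continuous part of $D_j$ on $[0,\Delta]$, extended by zero. Let $\mathrm{val}_\delta$ be the value when durations are rounded up to multiples of $\delta$ and methods start only at such multiples.

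**Theorem 5.** *For elementary distributions,*
$$0\le\mathrm{val}-\mathrm{val}_\delta\le\delta\Big(\sum_jV_j\Big)\Big(\sum_jr_j\Big).$$
*Hence $\mathrm{val}$ can be computed to any precision, and deciding $\mathrm{val}\ge\omega$ is co-r.e.-complete.*

**Proof.** Write $\lceil\cdot\rceil$ for rounding up to the grid. When starting times lie on the grid, all constraints depend only on the $\lceil D_j\rceil$, and the remainders are private randomness. So $\mathrm{val}_\delta$ is the best reward of such policies in the original mission.

Given any policy, let each agent simulate it, but start at $\lceil S_j\rceil$ in place of $S_j$. Couple the simulated duration to the real one as follows. They are equal on atoms and overruns. Otherwise the simulated one is longer by $\lceil S_j\rceil-S_j$. A shift by at most $\delta$ changes the density by at most $\delta V_j$ in $L^1$. So the agent can sample a simulated duration with the correct law that obeys this coupling except with probability $\delta V_j$.

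When all couplings hold, each real completion time is at most the rounded simulated one. Every constraint met in the simulation is then met in reality. This proves the bound.

Finally, $\mathrm{val}_\delta$ is a maximum of finitely many computable numbers. So $\mathrm{val}<\omega$ is semidecidable, and the reduction in Theorem 3 gives completeness. ∎

**Theorem 6.** *With integer times, a unary horizon and rational probability tables, deciding $\mathrm{val}\ge\omega$ is NEXP-complete when the number of agents is part of the input.*

**Proof.** For membership, guess the policy tables and sum over all duration vectors. For hardness, we use tiling of a $2^n\times2^n$ square with a prescribed corner tile, as in [4].

Write a cell as $2n$ bits. A *test* $\tau$ consists of relations $R_{\tau,1},\dots,R_{\tau,2n}$ on bits and a relation $R_{\tau,2n+1}$ on tiles. A *check* is a test together with cells $\alpha,\beta$ such that $(\alpha_i,\beta_i)\in R_{\tau,i}$ for all $i\le2n$. Maps $f,g$ from cells to tiles pass it if $(f(\alpha),g(\beta))\in R_{\tau,2n+1}$.

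One test expresses $f=g$ and one expresses the corner condition. Adjacency takes $2n$ tests, one for each direction and carry length. A tiling exists exactly when some $f,g$ pass all checks. The number $N^*$ of checks is easily computed.

We use variables $\alpha_i,\beta_i$ for $i\le2n+1$, the last pair being tiles. A selector $z$ ranges over the tests. For each $i\le 2n+1$, a variable $w_i$ ranges over triples $(\tau,b,b')$ with $(b,b')\in R_{\tau,i}$. All variables except the two tiles are drawn uniformly. Let $M$ be the number of their joint outcomes, and put $\Lambda=4M$.

The links are $(z,w_i)$, $(w_i,\alpha_i)$ and $(w_i,\beta_i)$. Space the values so that the difference along a link determines both of its values. All values fit in $[0,L]$ with $L$ polynomial. Give a link the weight $h=1$ at differences of agreeing values and $h=2/\Lambda$ elsewhere.

Lemma 3 has a discrete form, with $\gamma=\Lambda^{-L-1}$. Give $X$ mass $\gamma^2\Lambda^{2s}$ at $s=1,\dots,L$ and mass $\gamma^3$ at $-L-1$. For $Y$ take
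$$\Phi(t)=\begin{cases}\gamma^2\Lambda^t\big(h(t)-h(t+1)/\Lambda\big),&-L\le t<L,\\ \gamma\Lambda^{t-L-1}h(t-L-1),&L+1\le t\le2L+1.\end{cases}$$
The bracket lies in $[1/\Lambda,1]$, so $\Phi$ is nondecreasing. A telescoping sum gives $\Pr(X\le u,X+Y\le v)=\gamma^4\Lambda^{u+v}h(v-u)$.

Build the mission as in Section 6.3, with $\Lambda$ in place of both $e$ and 3, with $\lambda=1$, and with $L_v$ the largest value of $v$. Put $T_z=10L$, $T_{w_i}=20L$ and $T_{\alpha_i}=T_{\beta_i}=(20+10i)L$, and extend the horizon accordingly. One agent handles all the $\alpha_i$ in order, and another all the $\beta_i$. Their drawing methods have earliest starting time $T_v-1$ and duration $1+\xi$. The tiles have no drawing method. All probabilities have polynomially many bits.

As before, the link agents and the final agent may be taken to be normal. Conditioning successively on each agent meeting its windows, the reward becomes
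$$\omega_0\sum_\xi\mathbb E\Big[\Pi\prod_{v\text{ drawn}}\Lambda^{-(s_v-\xi_v)}\Big].$$
Here $\omega_0$ is an explicit positive rational and $\xi$ runs over the $M$ outcomes. Each agent independently picks its shown values $s_v\ge\xi_v$ from a subprobability law that depends only on its own draws.

The bracket is 1 if all draws are shown unchanged and all links agree, and is at most $2/\Lambda$ otherwise. The first case contributes at most the largest number of checks passed by any $f,g$, and showing the draws and the tiles of those maps achieves that number. The second contributes at most $2M/\Lambda=\frac12$. So $\mathrm{val}\ge\omega_0N^*$ exactly when a tiling exists. ∎

## 8. CONCLUSIONS

With elementary duration distributions, continuous-time DEC-MDPs with temporal constraints cannot be solved exactly, even on a fixed graph. Their optimal policies may be uncomputable, so no richer effective representation of value functions can turn VFP into an exact solver. For general policies, discretization recovers the value to any precision and leads to an NEXP-complete problem.

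The fixed graph has 1562 agents, a number we did not try to reduce. Its distributions are specially designed and its success probabilities are very small. We leave open the continuous-time problem for two agents and for log-concave durations.

The closest earlier lower bounds are the NEXP-completeness of finite DEC-MDPs [4] and of several restricted forms [1], and the NP-hardness of discretized continuous team problems [15]. Undecidability is known for infinite-horizon probabilistic planning [10] and for dense-time timeline planning [7], where the number of events is unbounded. Theorem 5 is in the spirit of the quantization results of [16].

Several ideas in the proofs have precedents. Asarin and Maler [2] fit infinite computations into geometrically shrinking time intervals. Forcing an infinite structure by finitely many integral constraints is the method of finitely forcible graph limits [8]. Turakainen [17] represented signed weights as small perturbations of probabilities, and Myers [14] gave finite tiling constraints with only uncomputable solutions. What this paper adds is the exact realization of such constraints by durations, windows and precedence alone, together with an encoding that clock policies can carry.
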